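# Robust Nash equilibria in N-person quadratic games: The minimum number of second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many second-order cones are needed to write the robust Nash equilibrium problem of Nishimura, Hayashi and Fukushima as a linear second-order cone complementarity problem. We consider exact reformulations in which the cost vectors enter only the constant terms, and do so affinely. Cones of any dimension are allowed, as are any number of auxiliary variables and linear complementarity conditions. Suppose that the uncertainty radii are positive and that the players have sufficiently many pure strategies ($8N^2$ each are enough). For almost all cost matrices, we prove that the minimum is $N(N-1)$ when the opponents' strategies are uncertain, $N$ when the costs are uncertain, and $N(2N-1)$ when both are. The lower bounds come from a curvature invariant to which each cone contributes at most two. We also construct a single game with uncertain strategies whose equilibrium set needs $N(N-1)$ cones, however the reformulation depends on the data.

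## 1 Introduction

In a robust Nash equilibrium, each player minimizes his worst cost over a set of possible data. The concept is due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [10]. Such equilibria are usually computed by solving an equivalent complementarity problem, and this remains the approach in recent variants of the model [11]. For Euclidean uncertainty sets one obtains a second-order cone complementarity problem (SOCCP).

Nishimura, Hayashi and Fukushima [14] gave two linear SOCCPs for $N$-person games with quadratic costs and mixed strategies. The first treats uncertainty in the opponents' strategies with $N(N-1)$ second-order cones. The second treats uncertainty in the costs with $2N$ cones. They asked for a reformulation when both kinds of uncertainty are present, and later gave a semidefinite one [15]. The cones carry all the non-polyhedral structure of an SOCCP, so their number is a basic measure of a reformulation. For comparison, in the complexity bounds for systems of quadratic equations, it is the number of equations, rather than the number of unknowns, that appears in the exponent [2, 9].

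Lower bounds for conic representations have been studied extensively for convex sets [6, 7], including bounds on the number of three-dimensional cones [17]. There are also obstructions to mixed-integer convex representations [12]. These results rely on convexity, which a complementarity condition destroys. Indeed, every semialgebraic set is a projection of the solution set of a linear SOCCP (Proposition 5.2). We know of no earlier lower bound on the number of cones that is valid for cones of arbitrary dimension in this nonconvex setting.

In this paper, we determine the minimum number of cones among exact linear reformulations in which the cost vectors enter affinely through the constant terms, as they do in [14]. The results are as follows, where $m_i$ is the number of pure strategies of player $i$ and the relevant radii are positive.

| Uncertain data | Earlier reformulation | Minimum number of cones | Hypotheses |
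|---|---|---|---|
| strategies | $N(N-1)$ cones [14] | $N(N-1)$ | $m_i\ge\max\{4,2N-1\}$, almost all cost matrices |
| costs | $2N$ cones [14] | $N$ | $m_i\ge4$ |
| both | semidefinite [15] | $N(2N-1)$ | $m_i\ge 8N^2$, almost all cost matrices |

Under these hypotheses, the first reformulation of [14] cannot be improved by a single cone, and the second can be improved by exactly a factor of two. The two uncertainties together need $N(N-1)$ more cones than the sum of their separate requirements. The upper bounds are elementary, and our main contribution is the lower bounds. They also apply to mixed-integer formulations with nonconvex quadratic constraints.

Our invariant is the codimension of the set of complex zeros of the second fundamental form. This set is classical in projective differential geometry [8], and second-order information was used by Mignon and Ressayre [13] to bound determinantal complexity. We also borrow from [2, 9] the idea that the critical points of a quadratic map satisfy linear equations once the multipliers are fixed. The main step is to bound the invariant for arbitrary real solution sets, with no constraint qualification.

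Section 2 describes the game and the admissible reformulations. Section 3 proves a general lower bound, which Section 4 applies to the three models. Section 5 examines the role of our hypotheses.

We use the following notation. The vector of ones is $e$, and $\mathcal K=\{(a,y)\mid \|y\|\le a\}$ is a second-order cone of the appropriate dimension. The complexification of a real vector space $V$ is $V_{\mathbb C}$. Transposition never involves conjugation. The dimension of a complex algebraic set is the largest dimension of its components. Manifolds are embedded and $C^\infty$. For standard facts on semialgebraic and algebraic sets we refer to [5, 16].

## 2 Robust Nash equilibria and their reformulations

Let $N\ge2$, $\mathcal I=\{1,\dots,N\}$, $m_i\ge4$ and $m=\sum_i m_i$. We put
$$S_i=\{x^i\in\mathbb R^{m_i}\mid x^i\ge0,\ e^\top x^i=1\},\qquad T_i=\{h\in\mathbb R^{m_i}\mid e^\top h=0\},$$
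and $S=\prod_i S_i$, $T=\prod_i T_i$. The orthogonal projection onto $T_i$ or $T$ is denoted by $\Pi$. Player $i$ chooses $x^i\in S_i$ and pays
$$\tfrac12(x^i)^\top\hat A_{ii}x^i+(x^i)^\top\Big(\sum_{j\ne i}\hat A_{ij}(x^j+d^{ij})+\hat c^i\Big).$$
About the data he knows only that
$$\|\hat A_{ij}-A_{ij}\|_F\le\rho_{ij},\qquad \|\hat c^i-c^i\|\le\gamma_i,\qquad d^{ij}\in T_j,\quad\|d^{ij}\|\le\sigma_{ij}.$$
As in [14], the matrices $A_{ii}+\rho_{ii}I$ are symmetric and positive semidefinite. Since $\max_{\|M\|_F\le\rho}y^\top Mz=\rho\|y\|\|z\|$, the worst cost is
$$\tilde f_i(x)=\tfrac12(x^i)^\top(A_{ii}+\rho_{ii}I)x^i+(c^i)^\top x^i+\gamma_i\|x^i\|+\sum_{j\ne i}w_{ij}(x^i,x^j),$$
where
$$w_{ij}(x^i,x^j)=\max_{d\in T_j,\ \|d\|\le\sigma_{ij}}\Big\{(x^i)^\top A_{ij}(x^j+d)+\rho_{ij}\|x^i\|\,\|x^j+d\|\Big\}.\tag{2.1}$$
The function $\tilde f_i$ is convex in $x^i$. A point $x\in S$ is a *robust Nash equilibrium* if each $x^i$ minimizes $\tilde f_i(\cdot,x^{-i})$ on $S_i$.

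We fix the matrices and the radii, and study the *equilibrium graph*
$$E=\{(x,c)\in S\times\mathbb R^m\mid x\text{ is a robust Nash equilibrium for the cost vector }c\}.$$

**Definition 2.1.** *A $(k,\ell)$-system in a variable $\zeta\in\mathbb R^D$ consists of*

(a) *$k$ conditions $\mathcal K\ni u_a(\zeta)\perp v_a(\zeta)\in\mathcal K$, with affine maps $u_a,v_a$ and cones of any dimensions;*

(b) *$\ell$ quadratic equations or inequalities, not necessarily convex;*

(c) *any finite number of linear equations, linear inequalities, scalar linear complementarity conditions and integrality conditions.*

*The system represents a set $X$ if $X$ is the image of its solution set under an affine map. We write $\kappa(X)$ for the least $k$ such that a $(k,0)$-system represents $X$.*

There is no restriction on $D$, and the coefficients may depend arbitrarily on the matrices and radii. Both SOCCPs of [14] become $(k,0)$-systems representing $E$ when $c$ is regarded as a variable. None of our upper bounds uses integrality conditions.

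We shall repeatedly use the equality case of the Cauchy–Schwarz inequality: if $a>0$ and $b>0$, then
$$\mathcal K\ni(a,y)\perp(b,-g)\in\mathcal K\quad\Longleftrightarrow\quad\|y\|=a,\quad g=(b/a)\,y.\tag{2.2}$$

## 3 A lower bound on the number of cones

In this section, we introduce the invariant and bound it for every set represented by a $(k,\ell)$-system.

Let $Z\subseteq\mathbb R^D$ be a manifold and $z\in Z$. Its second fundamental form is the symmetric bilinear map $\mathrm{II}:T_zZ\times T_zZ\to\mathbb R^D/T_zZ$ such that
$$\mathrm{II}(y'(0),y'(0))=y''(0)\bmod T_zZ$$
for every curve $y$ in $Z$ with $y(0)=z$. We extend it bilinearly to complex vectors and define
$$\mathcal A(Z,z)=\{h\in(T_zZ)_{\mathbb C}\mid \mathrm{II}(h,h)=0\},\qquad\alpha(Z,z)=\dim Z-\dim_{\mathbb C}\mathcal A(Z,z).$$
If $Z$ is the graph of a map $F$ and $z=(x,F(x))$, then $\mathcal A(Z,z)$ is linearly isomorphic to the set of complex solutions of $D^2F(x)[h,h]=0$.

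**Lemma 3.1.** *The following statements hold.*

(a) *If $Z$ has codimension $p$ in an affine subspace, then $\alpha(Z,z)\le p$.*

(b) *If $Y\subseteq Z$ is a submanifold of codimension $p$ and $z\in Y$, then $\alpha(Z,z)\le\alpha(Y,z)+p$.*

(c) *If an affine map $\pi$ restricts to a submersion from $Z$ to a manifold $\Gamma$, then $\alpha(\Gamma,\pi(z))\le\alpha(Z,z)$.*

(d) *We have $\alpha(Z,z')\ge\alpha(Z,z)$ for all $z'\in Z$ near $z$.*

*Proof.* In (a), the cone $\mathcal A(Z,z)$ is defined by $p$ homogeneous equations, so its codimension is at most $p$.

In (b), every curve in $Y$ is a curve in $Z$. Hence the second fundamental form of $Z$, restricted to $T_zY$, is that of $Y$ reduced modulo $T_zZ$. This gives $\mathcal A(Y,z)\subseteq\mathcal A(Z,z)$.

In (c), let $\pi_0$ be the linear part of $\pi$. Applying $\pi$ to curves gives
$$\mathrm{II}_\Gamma(\pi_0h,\pi_0h)=\pi_0\,\mathrm{II}_Z(h,h)\bmod T_{\pi(z)}\Gamma,$$
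and this polynomial identity extends to complex $h$. Thus $\mathcal A(Z,z)$ lies in the preimage of $\mathcal A(\Gamma,\pi(z))$ under a surjective linear map. That preimage has codimension $\alpha(\Gamma,\pi(z))$.

For (d), write $Z$ locally as a graph. A complex algebraic cone has codimension at least $s$ if and only if some $s$-dimensional subspace meets it only at the origin. By compactness of the unit sphere, this property survives a small perturbation of $D^2F(x)$. □

Part (a) covers a transversal intersection of quadrics. A real intersection of $K$ quadrics may, however, have codimension much larger than $K$ in its affine hull. For example, three quadratic equations express $\|u\|+\|v\|=\|u+v\|$ locally, and this forces two vectors of any length to be parallel. The next lemma shows that such degeneracy cannot increase the bound.

**Lemma 3.2.** *Let $q_1,\dots,q_K$ be polynomials of degree at most two on a real affine space. Let $Z$ be a nonempty manifold that is relatively open in their common zero set. Then $\alpha(Z,z)\le K$ for some $z\in Z$.*

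*Proof.* We use induction on $K$ and identify the affine space with $\mathbb R^D$. We may replace $Z$ by any nonempty open subset. If the gradients $\nabla q_a$ are linearly independent at some point of $Z$, then Lemma 3.1(a) applies near that point. This includes the case $K=0$.

Otherwise, take a minimal set of indices, say $\{1,\dots,s\}$, whose gradients are dependent at every point of $Z$. After shrinking $Z$, the first $s-1$ gradients are independent everywhere. There is then a unique map $\lambda:Z\to\mathbb R^s$ with
$$\lambda_s(z)=1,\qquad\sum_{a=1}^s\lambda_a(z)\nabla q_a(z)=0,\tag{3.1}$$
and it is smooth. Shrinking again and using the constant rank theorem, we may assume that $\lambda$ is a submersion onto a manifold $\Lambda$ of some dimension $p$. Fix $\lambda^0\in\Lambda$ and put
$$Y=\lambda^{-1}(\lambda^0),\qquad V=T_{\lambda^0}\Lambda,\qquad H=\text{the affine hull of }Y.$$
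The manifold $Y$ has codimension $p$ in $Z$.

Write $q_a(z)=\hat z^\top Q_a\hat z$ with $\hat z=(1,z)$ and $Q_a$ symmetric, and let $Q(\theta)=\sum_{a\le s}\theta_aQ_a$. By (3.1) and $q_a(z)=0$, we have
$$Q(\lambda(z))\,\hat z=0\qquad(z\in Z).\tag{3.2}$$
Let $z,z'\in Y$ and $\theta\in V$. Choose $h\in T_zZ$ with $D\lambda(z)h=\theta$. Differentiating (3.2) gives
$$Q(\theta)\hat z+Q(\lambda^0)(0,h)=0.$$
We multiply by $(\hat z')^\top$ and use (3.2) at $z'$ to obtain
$$(\hat z')^\top Q(\theta)\hat z=0.$$
By (3.2), this also holds for $\theta=\lambda^0$. Since $z,z'\in Y$ are arbitrary, $\sum_a\theta_aq_a$ vanishes identically on $H$ for every $\theta\in V+\mathbb R\lambda^0$.

The last coordinate vanishes on $V$, whereas $\lambda^0_s=1$. Hence $V+\mathbb R\lambda^0$ has dimension $p+1$. The restrictions of $q_1,\dots,q_K$ to $H$ therefore span a space of dimension at most $K-p-1$.

Moreover, $Q(\lambda^0)\hat z=0$ throughout $H$, so the uniqueness in (3.1) gives $Z\cap H=Y$. Thus $Y$ is relatively open in the zero set of at most $K-p-1$ polynomials of degree at most two on $H$. By induction, $\alpha(Y,z)\le K-p-1$ at some $z\in Y$. Lemma 3.1(b) now gives $\alpha(Z,z)\le K-1$. □

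From these lemmas we obtain the general lower bound.

**Theorem 3.3.** *Suppose that a $(k,\ell)$-system represents $X$, and that $X$ is a manifold near a point $\bar y\in X$. Then*
$$2k+\ell\ge\alpha(X,\bar y).$$

*Proof.* Let $\pi$ be the affine map of the representation. By Lemma 3.1(d), there is an open ball $O$ around $\bar y$ such that $\Gamma=X\cap O$ is a manifold on which $\alpha\ge\alpha(X,\bar y)$.

We divide the solutions in $\pi^{-1}(O)$ into countably many semialgebraic pieces. To specify a piece, we fix the integer variables and the set of active scalar inequalities, including those in the scalar complementarity conditions. We also specify whether each $u_a$ and each $v_a$ is zero, a nonzero boundary point of $\mathcal K$, or an interior point.

Let $J=\operatorname{diag}(1,-I)$. If $u_a$ or $v_a$ is zero, the $a$th cone contributes linear equations, open conditions and at most one quadratic equation. If both are nonzero, their first coordinates $u_{a0},v_{a0}$ are positive. By (2.2), the cone then contributes these two open conditions and
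$$u_a^\top Ju_a=0,\qquad v_a=t_aJu_a,\qquad\text{where }t_a(\zeta)=v_{a0}/u_{a0}.\tag{3.3}$$

The images of the pieces cover $\Gamma$, so some piece $P$ satisfies $\dim\pi(P)=\dim\Gamma$. Stratify $P$ into finitely many semialgebraic manifolds satisfying the frontier condition [5, Section 9.1]. The strata that are open in $P$ have dense union, and taking the closure does not increase the dimension of a semialgebraic set. Hence some stratum $Z$, open in $P$, satisfies $\dim\pi(Z)=\dim\Gamma$.

By Sard's theorem, we may shrink $Z$ so that $\pi:Z\to\Gamma$ is a submersion. We may also assume that the map $t$, formed by the functions $t_a$ occurring in (3.3), has constant rank $p\le k$ on $Z$.

Let $Y$ be a nonempty fiber of $t$ in $Z$. Once $t$ is fixed, the equations $v_a=t_aJu_a$ are linear. Thus $Y$ is relatively open in the zero set of at most $k+\ell$ quadratic polynomials on an affine subspace. By Lemma 3.2, $\alpha(Y,z)\le k+\ell$ at some $z\in Y$. Lemma 3.1(b) and (c) yield
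$$\alpha(X,\bar y)\le\alpha(\Gamma,\pi(z))\le\alpha(Z,z)\le k+\ell+p\le 2k+\ell.\qquad\square$$

## 4 Optimal SOCCP formulations

In this section, we compute $\kappa(E)$ for the three models. We fix a point $\bar x$ in the relative interior of $S$ with $\Pi\bar x^i\ne0$ for all $i$. For a smooth function $g$ and $h\in T_{\mathbb C}$, we write
$$\dot g=Dg(\bar x)h,\qquad\ddot g=D^2g(\bar x)[h,h].$$
The product and chain rules are polynomial identities in $h$, so they hold for complex $h$.

**Lemma 4.1.** *Suppose that $F(x)=\big(\Pi(\nabla_{x^i}\tilde f_i(x)-c^i)\big)_{i\in\mathcal I}$ is defined and smooth for $x\in S$ near $\bar x$. Let $\mathcal A=\{h\in T_{\mathbb C}\mid\ddot F=0\}$. Then every $(k,\ell)$-system representing $E$ satisfies $2k+\ell\ge\operatorname{codim}\mathcal A$.*

*Proof.* The map $F$ does not depend on $c$. By convexity of the players' problems, $E$ is given near $(\bar x,-F(\bar x))$ by the equation $\Pi c=-F(x)$. This is a graph over the variables $(x,c-\Pi c)$, and its invariant $\alpha$ at that point equals $\operatorname{codim}\mathcal A$. Theorem 3.3 applies. □

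For $j\ne i$ we put
$$B_{ij}=\Pi A_{ij}\Pi,\qquad p_{ij}(x)=\Pi A_{ij}^\top x^i,\qquad\bar p_{ij}=p_{ij}(\bar x).$$
The linear map $B_{ij}:T_j\to T_i$ and the vector $\bar p_{ij}\in T_j$ can be prescribed independently, by taking $A_{ij}=B_{ij}+e(\bar p_{ij}-B_{ij}^\top\bar x^i)^\top$.

The phrase *for almost all cost matrices* will mean for all $(A_{ij})_{j\ne i}$ outside a closed set of measure zero, with arbitrary admissible diagonal blocks. In particular, the lower bounds also hold for games with a positive definite matrix $(A_{ij})$, as in the uniqueness theorem [14, Theorem 5.2].

### 4.1 Uncertain strategies

We begin with the model of [14, Section 5.1].

**Assumption 1.** *All $\rho_{ij}$ and $\gamma_i$ are zero, and $\sigma_{ij}>0$ for $j\ne i$.*

In this case $w_{ij}=(x^i)^\top A_{ij}x^j+\sigma_{ij}\|p_{ij}(x)\|$. We shall use the function
$$\psi(u)=\|(1+u_1,u_2,1)\|,\qquad u\in\mathbb R^2.$$
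Its cubic Taylor term at the origin is
$$-\tfrac{\sqrt2}{16}\,(u_1^3+2u_1u_2^2).\tag{4.1}$$
The gradient of (4.1) is proportional to $(3u_1^2+2u_2^2,\ 4u_1u_2)$, whose only complex zero is $u=0$.

**Theorem 4.2.** *Suppose that Assumption 1 holds. For almost all cost matrices, every $(k,\ell)$-system representing $E$ satisfies*
$$2k+\ell\ge\sum_{i\in\mathcal I}\min\{2N-2,\ m_i-1\}.\tag{4.2}$$
*If moreover $m_i\ge2N-1$ for all $i$, then $\kappa(E)=N(N-1)$ for those matrices.*

*Proof.* Let $\Omega$ be the set of $(A_{ij})_{j\ne i}$ for which all $\bar p_{ij}$ are nonzero. It is open, connected and of full measure. On $\Omega$, the map $h\mapsto F(\bar x+h)$ differs by an affine map from the gradient on $T$ of
$$\phi(h)=\sum_i\sum_{j\ne i}\sigma_{ij}\|\bar p_{ij}+B_{ij}^\top h^i\|.$$
Hence $\ddot F$ is twice the gradient of the cubic Taylor term of $\phi$.

Let $n_i=\min\{2N-2,m_i-1\}$ and $n=\sum_in_i$. Select $n_i$ orthonormal coordinate directions in each $T_i$, and let $W\subseteq T$ be their span. The components of $\ddot F$ along $W$, restricted to $h\in W_{\mathbb C}$, are $n$ quadratic forms in $n$ variables. Their resultant $R$ is a real analytic function on $\Omega$. If $R\ne0$, then $\mathcal A\cap W_{\mathbb C}=\{0\}$, so $\operatorname{codim}\mathcal A\ge n$ and Lemma 4.1 gives (4.2). It therefore suffices to find one point with $R\ne0$.

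Distribute the selected coordinates of player $i$ among his opponents, giving at most two to each. Since $\dim T_j\ge3$, we can choose $\bar p_{ij}$ and $B_{ij}$ so that $\|\bar p_{ij}+B_{ij}^\top h^i\|$ equals $\psi(u_1,u_2)$, $\psi(u_1,0)$ or $\psi(0,0)$, according as $j$ receives two, one or no coordinates. Different summands of $\phi$ then involve different variables. By (4.1), the $n$ forms have no common nonzero root, so $R\ne0$.

The last assertion follows from (4.2) and the SOCCP of [14, Section 5.1.1], which represents $E$ with $N(N-1)$ cones. □

### 4.2 Uncertain costs

Next we take the model of [14, Section 5.2].

**Assumption 2.** *All $\sigma_{ij}$ are zero, all $\rho_{ij}$ are nonnegative, and all $\gamma_i$ are positive.*

Here and in the next subsection we use the conditions
$$\mathcal K\ni(z_i,x^i)\perp\Big(\gamma_i+\sum_{j\ne i}\rho_{ij}s_{ij},\ -u^i\Big)\in\mathcal K,\qquad e^\top x^i=1,\tag{4.3}$$
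$$0\le x^i\perp(A_{ii}+\rho_{ii}I)x^i+c^i+u^i+\sum_{j\ne i}A_{ij}(x^j+d^{ij})+\chi_ie\ge0,\tag{4.4}$$
with auxiliary variables $z_i,\chi_i,s_{ij}\in\mathbb R$, $u^i\in\mathbb R^{m_i}$ and $d^{ij}\in T_j$.

**Theorem 4.3.** *Suppose that Assumption 2 holds. Then every $(k,\ell)$-system representing $E$ satisfies $2k+\ell\ge2N$, and $\kappa(E)=N$.*

*Proof.* Put $r_i=\|x^i\|$, and define $\lambda_i(x)$ by
$$\lambda_ir_i=\gamma_i+\sum_{j\ne i}\rho_{ij}r_j.\tag{4.5}$$
Consider (4.3) and (4.4) for all $i$, with $d^{ij}=0$ and $s_{ij}=z_j$. By (2.2), the cone conditions say that $z_i=r_i$ and $u^i=\lambda_ix^i$. Then (4.4) is the optimality condition of player $i$. Hence $\kappa(E)\le N$.

For the lower bound, observe that $F_i(x)$ differs from $\lambda_i(x)\Pi x^i$ by a linear map. Since $\dim T_i\ge3$, there is a real plane $W_i\subset T_i$ that neither contains $\Pi\bar x^i$ nor is orthogonal to it. Let $h\in\mathcal A$ with $h^i\in(W_i)_{\mathbb C}$ for all $i$. Then
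$$\ddot\lambda_i\,\Pi\bar x^i+2\dot\lambda_ih^i=0,$$
so for each $i$ either $h^i=0$ or $\dot\lambda_i=\ddot\lambda_i=0$.

Suppose that $\theta=\max_j|\dot r_j|/r_j$ is positive and is attained at $i$. Then $h^i\ne0$, and differentiating (4.5) gives $\lambda_i\dot r_i=\sum_{j\ne i}\rho_{ij}\dot r_j$. It follows that
$$\theta\lambda_ir_i\le\theta\sum_{j\ne i}\rho_{ij}r_j,$$
which contradicts $\gamma_i>0$. Hence $\dot r=0$. Differentiating (4.5) twice and repeating the argument gives $\ddot r=0$.

Since $r_i^2=(x^i)^\top x^i$, we obtain $(\bar x^i)^\top h^i=0$ and $(h^i)^\top h^i=0$. The first equation makes $h^i$ a complex multiple of a nonzero real vector in $W_i$, and the second then forces $h^i=0$. Thus $\mathcal A$ meets a subspace of dimension $2N$ only at the origin. Lemma 4.1 completes the proof. □

### 4.3 Uncertain strategies and costs

Finally, we let both kinds of uncertainty be present.

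**Assumption 3.** *We have $\sigma_{ij}>0$ and $\rho_{ij}>0$ for $j\ne i$, and all $\gamma_i$ are positive.*

#### 4.3.1 Upper bound

The maximization in (2.1) is not a convex problem, but it has the hidden convexity familiar from trust region problems [4]. For $d\in T_j$ with $\|d\|\le\sigma_{ij}$, put
$$s_{ij}(d)=\big(\|x^j\|^2+2(x^j)^\top d+\sigma_{ij}^2\big)^{1/2}\ \ge\|x^j+d\|>0.$$

**Lemma 4.4.** *Suppose that Assumption 3 holds and $x\in S$. The subdifferential of $w_{ij}(\cdot,x^j)$ at $x^i$ consists of the vectors*
$$A_{ij}(x^j+d)+\rho_{ij}s_{ij}(d)\,x^i/\|x^i\|,\tag{4.6}$$
*where $d\in T_j$ and $\|d\|\le\sigma_{ij}$, and for some $\nu\ge0$,*
$$p_{ij}(x)+\mu\Pi x^j=\nu d,\qquad\nu(\sigma_{ij}-\|d\|)=0,\qquad\mu=\rho_{ij}\|x^i\|/s_{ij}(d).\tag{4.7}$$
*The set of such $d$ is nonempty and convex.*

*Proof.* Replace $\|x^j+d\|$ by $s_{ij}(d)$ in (2.1). The old objective is convex in $d$, so it attains its maximum on the sphere $\|d\|=\sigma_{ij}$. The new objective also does so, because it is affine along any direction of $T_j$ orthogonal to $x^j$. The two objectives agree on the sphere. Hence the replacement leaves $w_{ij}$ unchanged for every $x^i\in\mathbb R^{m_i}$.

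The new objective is concave in $d$. Its maximizers form a nonempty convex set, and (4.7) is their optimality condition. By Danskin's theorem, the subdifferential is the convex hull of the vectors (4.6). The objective is constant on the set of maximizers, so $s_{ij}$ is affine there. The vectors (4.6) therefore already form a convex set. □

**Proposition 4.5.** *Under Assumption 3, $\kappa(E)\le N(2N-1)$.*

*Proof.* To (4.3) and (4.4) we add, for each ordered pair $j\ne i$, the conditions
$$\mathcal K\ni(s_{ij},\ x^j+d^{ij},\ \delta_{ij})\perp(\rho_{ij}z_i,\ -g^{ij},\ -\beta_{ij})\in\mathcal K,\tag{4.8}$$
$$\mathcal K\ni(\sigma_{ij},\ d^{ij},\ \delta_{ij})\perp(\omega_{ij},\ -p_{ij}(x)-\Pi g^{ij},\ -\beta_{ij})\in\mathcal K,\qquad\omega_{ij}\ge\sigma_{ij}e^\top g^{ij},\tag{4.9}$$
with new variables $g^{ij}\in\mathbb R^{m_j}$ and $\delta_{ij},\beta_{ij},\omega_{ij}\in\mathbb R$. This is a linear system with $N+2N(N-1)$ cones.

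We drop the indices $ij$ and apply (2.2) three times. Condition (4.3) gives $z_i=\|x^i\|$ and $u^i=(\gamma_i+\sum_{j\ne i}\rho_{ij}s_{ij})x^i/\|x^i\|$. Condition (4.8) is then equivalent to
$$s=\|(x^j+d,\delta)\|,\qquad(g,\beta)=\mu\,(x^j+d,\delta),\qquad\mu=\rho\|x^i\|/s.$$
In particular, $e^\top g=\mu>0$. With $\nu=\omega/\sigma-\mu$, condition (4.9) is equivalent to
$$\nu\ge0,\qquad\|d\|^2+\delta^2=\sigma^2,\qquad p_{ij}(x)+\mu\Pi x^j=\nu d,\qquad\nu\delta=0.$$
Thus the new variables can be chosen to satisfy (4.8) and (4.9) exactly when $d$ is as in Lemma 4.4 and $s=s_{ij}(d)$. By that lemma, (4.4) is the optimality condition of player $i$. □

#### 4.3.2 Lower bound

We call linear maps $L_1,\dots,L_K:\mathbb R^m\to T$ a *rich family* if

(R1) the vectors $L_1\bar x,\dots,L_K\bar x$ are linearly independent, and

(R2) every nontrivial complex linear combination of the $L_a$ has rank at least $4K$ on $T_{\mathbb C}$.

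**Lemma 4.6.** *Suppose that, on $S$ near $\bar x$, the map $F$ differs by an affine map from $\sum_{a=1}^K\tau_a(x)L_ax$, where $\tau$ is smooth. Let $q_1,\dots,q_K$ be quadratic forms that are smooth functions of $\tau(x)$ there, and put $G_ax=\Pi\nabla q_a(x)$. If $(L_a)$ and $(G_a)$ are rich families, then $\operatorname{codim}\mathcal A\ge2K$.*

*Proof.* Let $\Sigma_L$ be the set of $h\in T_{\mathbb C}$ such that
$$\sum_a\theta_aL_ah\in\operatorname{span}_{\mathbb C}\{L_1\bar x,\dots,L_K\bar x\}\quad\text{for some }\theta\ne0.$$
For fixed $\theta$, this condition defines a subspace of codimension at least $3K$, by (R2). Since $\theta$ ranges over a projective space of dimension $K-1$, the algebraic set $\Sigma_L$ has codimension greater than $2K$. The same holds for the corresponding set $\Sigma_G$.

Let $h\in\mathcal A\setminus(\Sigma_L\cup\Sigma_G)$. Then
$$\sum_a\ddot\tau_aL_a\bar x+2\sum_a\dot\tau_aL_ah=0.$$
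Since $h\notin\Sigma_L$, we have $\dot\tau=0$, and (R1) gives $\ddot\tau=0$. By the chain rule, $\dot q=\ddot q=0$, that is,
$$(G_a\bar x)^\top h=0,\qquad h^\top G_ah=0\qquad(a=1,\dots,K).$$
The gradients of these $2K$ equations on $T_{\mathbb C}$ are $G_a\bar x$ and $2G_ah$. They are linearly independent, by (R1) and $h\notin\Sigma_G$. Hence $\mathcal A\setminus(\Sigma_L\cup\Sigma_G)$ lies in a complex manifold of codimension $2K$. □

**Theorem 4.7.** *Suppose that Assumption 3 holds and $m_i\ge8N^2$ for all $i$. For almost all cost matrices, every $(k,\ell)$-system representing $E$ satisfies $2k+\ell\ge2N(2N-1)$, and $\kappa(E)=N(2N-1)$.*

*Proof.* Let $K=N(2N-1)$. We write $[y]_i$ for the vector of $T$ with $y$ in block $i$ and zeros elsewhere. We apply Lemma 4.6 with one index for each player and two for each ordered pair, as follows. The functions $\tau_a$ are defined below.

| $\tau_a$ | $L_ax$ | $q_a(x)$ | $G_ax$ |
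|---|---|---|---|
| $\lambda_i$ | $[\Pi x^i]_i$ | $(x^i)^\top x^i$ | $2[\Pi x^i]_i$ |
| $\xi_{ij}$ | $[B_{ij}p_{ij}(x)]_i$ | $p_{ij}(x)^\top p_{ij}(x)$ | $2[B_{ij}p_{ij}(x)]_i$ |
| $\eta_{ij}$ | $[B_{ij}x^j]_i$ | $p_{ij}(x)^\top x^j$ | $[B_{ij}x^j]_i+[p_{ij}(x)]_j$ |

First, we show that both families are rich for almost all cost matrices. Each of the four conditions fails on an algebraic set of matrices. For (R2), this follows by eliminating the projective vector of coefficients. It is therefore enough to give an example for each condition separately.

For (R1), choose $\bar p_{ij}$ linearly independent of $\Pi\bar x^j$. Then choose the $B_{ij}$ so that, for each $i$, the $2N-1$ vectors $\Pi\bar x^i$, $B_{ij}\bar p_{ij}$ and $B_{ij}\bar x^j$ are linearly independent. This gives (R1) for $(L_a)$. Now replace every $\bar p_{ij}$ by $\varepsilon\bar p_{ij}$, and divide the three types of vectors $G_a\bar x$ by $2$, $2\varepsilon$ and $1$, respectively. As $\varepsilon\to0$ they tend to the previous vectors $L_a\bar x$. Hence (R1) holds for $(G_a)$ when $\varepsilon>0$ is small.

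For (R2), fix orthonormal bases of the $T_i$ and put $n_0=8N^2-1$. Let $B_{ij}$ have $(n,n)$ entry $n^j$ for $n=1,\dots,n_0$, and zeros elsewhere. On $T_{\mathbb C}$, the $(i,i)$ block of a combination from either family is a combination of $I$ and the matrices $B_{ij}B_{ij}^\top$. Its $(i,j)$ block is a combination of $B_{ij}$ and $B_{ji}^\top$. All these blocks are diagonal. If the combination is nontrivial, then in some block the first $n_0$ diagonal entries are the values of a nonzero polynomial of degree at most $N$ in $n$ or in $n^2$. The rank is thus at least $n_0-N\ge4K$.

Next, assume that both families are rich. We show that $F$ has the required form. By (R1), $\bar p_{ij}$ and $\Pi\bar x^j$ are linearly independent. Hence, for $x$ near $\bar x$, every solution of (4.7) has $\nu>0$ and $\|d\|=\sigma_{ij}$. A convex subset of a sphere has at most one point, so the solution is unique.

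This solution is smooth in $x$ by the implicit function theorem. Indeed, let $H\preceq0$ be the Hessian on $T_j$ of the concave objective in Lemma 4.4. The first equation of (4.7), together with $\|d\|^2=\sigma_{ij}^2$, has the Jacobian
$$\begin{bmatrix}H-\nu I&-d\\2d^\top&0\end{bmatrix}$$
with respect to $(d,\nu)$. It is nonsingular because $H-\nu I\prec0$ and $d\ne0$.

Denote the solution by $d^{ij}$, and put $r_i=\|x^i\|$ and $s_{ij}=s_{ij}(d^{ij})$. Define the positive functions
$$\xi_{ij}=1/\nu,\qquad\eta_{ij}=\mu/\nu,\qquad\lambda_i=\Big(\gamma_i+\sum_{j\ne i}\rho_{ij}s_{ij}\Big)\Big/r_i.$$
Then $d^{ij}=\xi_{ij}p_{ij}(x)+\eta_{ij}\Pi x^j$. By (4.6), $F$ differs from $\sum_a\tau_aL_ax$ by a linear map.

Finally, we express the $q_a$ through $\tau$. The definition of $\mu$ gives
$$s_{ij}=\rho_{ij}r_i\frac{\xi_{ij}}{\eta_{ij}},\qquad\frac{\gamma_i}{r_i}=\lambda_i-\sum_{j\ne i}\rho_{ij}^2\frac{\xi_{ij}}{\eta_{ij}}.$$
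Since $\gamma_i>0$, all $r_i$ and $s_{ij}$ are smooth functions of $\tau$. So are the quantities
$$\|\Pi x^j\|^2=r_j^2-\frac1{m_j},\qquad(\Pi x^j)^\top d^{ij}=\frac{s_{ij}^2-r_j^2-\sigma_{ij}^2}2,\qquad\|d^{ij}\|^2=\sigma_{ij}^2.$$
As $p_{ij}(x)=(d^{ij}-\eta_{ij}\Pi x^j)/\xi_{ij}$, the same is true of $\|p_{ij}(x)\|^2$ and $p_{ij}(x)^\top x^j$.

Lemmas 4.6 and 4.1 now give $2k+\ell\ge2K$, and Proposition 4.5 gives $\kappa(E)=K$. □

The three theorems also determine, to within one, the cost of replacing cones by general quadratic constraints.

**Corollary 4.8.** *In each case where Theorem 4.2, 4.3 or 4.7 determines $\kappa=\kappa(E)$, let $0\le k<\kappa$. The least $\ell$ for which a $(k,\ell)$-system represents $E$ is $2(\kappa-k)$ or $2(\kappa-k)+1$. In particular, every mixed-integer quadratically constrained formulation of $E$ has at least $2\kappa$ quadratic constraints.*

*Proof.* The lower bound is part of the theorems. For the upper bound, select $\kappa-k$ cone conditions of an optimal system. Each of their $2(\kappa-k)$ membership conditions is one quadratic inequality together with a linear one. Their inner products are then nonnegative, so a single equation, stating that the sum vanishes, expresses all the orthogonality conditions. □

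## 5 The role of the hypotheses

In this section, we first remove the restriction on how the cost vectors enter a reformulation. We then show that Theorem 4.2 needs a hypothesis on the number of pure strategies.

### 5.1 The equilibrium set of a single game

Every finite set has $\kappa=0$. Thus, for a game with finitely many equilibria, no lower bound is possible if the reformulation may depend arbitrarily on all the data. For suitable games, however, the full lower bound survives.

**Theorem 5.1.** *Let the radii satisfy Assumption 1. There is an $N$-person game with $m_i=5N-4$ and $A_{ii}=0$ whose set $X$ of robust Nash equilibria satisfies $\kappa(X)=N(N-1)$.*

*Proof.* Since $\dim T_i=5(N-1)$, we can divide orthonormal coordinates of $\Pi x$ into groups $u^{ij}\in\mathbb R^2$ and $v^{ij}\in\mathbb R^3$ for $j\ne i$, where $u^{ij}$ belongs to player $i$ and $v^{ij}$ to player $j$. Define the data by
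$$(x^i)^\top A_{ij}x^j=(e^\top x^i+u_1^{ij})v_1^{ij}+u_2^{ij}v_2^{ij}+(e^\top x^i)v_3^{ij},\qquad(c^i)^\top x^i=-\sum_{j\ne i}\sigma_{ij}\nabla\psi(0)^\top u^{ij}.$$
Then $\|p_{ij}(x)\|=\psi(u^{ij})$ on $S$. Near the profile of uniform strategies, the equilibrium conditions are exactly
$$(v_1^{ij},v_2^{ij})=\sigma_{ij}\big(\nabla\psi(0)-\nabla\psi(u^{ij})\big)\qquad(j\ne i).$$
Thus $X$ is locally a graph. By (4.1), its second fundamental form at the uniform profile vanishes precisely on the complex tangent vectors whose $u^{ij}$ components are all zero. Hence $\alpha=2N(N-1)$ there, and Theorem 3.3 gives the lower bound. The upper bound is again [14, Section 5.1.1]. □

A similar conclusion holds in the settings of Theorems 4.3 and 4.7 if we add one player. Give him zero cost, and set all radii involving him to zero. Choose the new cost matrices so that his strategy moves the others' effective cost vector bijectively over a simplex containing $-F(\bar x)$ in its interior. The equilibrium set of this game is affinely isomorphic to the part of $E$ over that simplex. Since Theorem 3.3 is local, it needs as many cones as $E$.

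### 5.2 Games with few pure strategies

When there are many players and few pure strategies, cones can be saved at the expense of size.

**Proposition 5.2.** *Every semialgebraic set $X$ of dimension at most $n$ satisfies $\kappa(X)\le n+1$. Under Assumption 1, $\kappa(E)\le m+1$.*

*Proof.* For a scalar $t\ge0$ and vectors $y,y'$, the relation $y'=ty$ holds if and only if
$$\mathcal K\ni(a,1,y)\perp(b,-t,-y')\in\mathcal K\quad\text{for some }a,b.$$
The vector $y$ may be arbitrarily long and may contain the results of other multiplications. Hence $n+1$ cones make linear any finite collection of constraints that are polynomial in $t\in\mathbb R_+^{n+1}$ and affine in the remaining variables.

A strict inequality $g(t)>0$ can be put in this form as $g(t)y=1$, $y\ge0$. A finite disjunction of linear systems $C_a\zeta\le b_a$ is expressed, without further cones, by
$$C_a\zeta\le b_a+y_ae,\qquad0\le y\perp y'\ge0,\qquad e^\top y'=1.$$

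It now suffices to write $X$ as a finite union of sets $R(X')$, where $X'\subseteq\mathbb R_+^{n+1}$ is semialgebraic and $R$ is a rational map whose denominators do not vanish on $X'$. By the primitive element theorem, the function field of each irreducible component of the Zariski closure of $X$ is generated by $n+1$ functions $t$. Outside an algebraic subset of smaller dimension, the coordinates are rational functions of $t$. We treat that subset by induction on the dimension. Splitting by orthants and changing signs gives $t\ge0$. This proves the first assertion.

Under Assumption 1, let $A=(A_{ij})$, and let $\Phi$ be the sum of $\sum_i\sum_{j\ne i}\sigma_{ij}\|p_{ij}(x)\|$ and the indicator function of $S$. Then $(x,c)\in E$ if and only if $-c-Ax\in\partial\Phi(x)$. By monotonicity of $\partial\Phi$, the linear map $(x,c)\mapsto x-c-Ax$ is injective on the semialgebraic set $E$. Hence $\dim E\le m$. □

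Suppose that every player has $n\ge4$ pure strategies and that Assumption 1 holds. For almost all cost matrices, Theorem 4.2 and Proposition 5.2 give
$$\tfrac N2\min\{2N-2,\ n-1\}\le\kappa(E)\le\min\{N(N-1),\ Nn+1\}.$$
This determines $\kappa(E)$ within a factor of three for all such $N$ and $n$. The count $N(N-1)$ is optimal when $n\ge2N-1$, and it is not optimal when $n\le N-2$. We make no claim that the systems of Proposition 5.2 have polynomial size.

## 6 Concluding remarks

We have determined the minimum number of second-order cones in exact linear reformulations of three robust Nash equilibrium problems, under the stated conditions on the radii, the numbers of pure strategies and the cost matrices. The lower bound of Theorem 3.3 does not refer to games, and it can be applied to other complementarity problems.

Some questions remain. The threshold $8N^2$ in Theorem 4.7 comes from a rough rank estimate, and we do not know whether a threshold linear in $N$ suffices. The exact value of $\kappa(E)$ under Assumption 1 is also open for small $m_i$. Finally, our bounds concern exact reformulations only. Since second-order cones have small polyhedral approximations [3], a lower bound for approximate reformulations would have to take the number of linear complementarity conditions into account.
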